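# Beyond the Inner Product: Optimal Decoding of Sketched Bilinear Forms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing guarantees for sketched bilinear forms estimate $\langle u,v\rangle$ by the inner product of the sketches $Su$ and $Sv$. We ask whether another function of the same sketches does better when $u$ and $v$ range over symmetric convex sets. We determine the optimal error of a Gaussian sketch for every such pair, up to constant factors in the error and the number of rows. We then construct sets in $\mathbb R^d$ on which $b$ rows give error $O(b^{-1/2})$ for every $b\le d/\log d$, while every bilinear estimator of rank at most $d/24$ has constant error. The ratio $\sqrt b$ is the largest possible. This separation needs two different sets: for one set, a bilinear decoder catches up with $\Theta(b^2/\log b)$ Gaussian rows, and we determine the whole trade-off. The construction also gives a non-approximable operator whose Gelfand and Kolmogorov numbers both decay at the critical rate $n^{-1/2}$.

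## 1 Introduction

A linear sketch replaces $u\in\mathbb R^d$ by a shorter vector $Su\in\mathbb R^b$. Such sketches can be added and updated, which makes them useful in streaming and distributed computation. The Johnson–Lindenstrauss lemma and the Restricted Isometry Property describe when they preserve the geometry of one set.

Deb et al. (2025) study two sets $U,V$, motivated by regression, federated learning and bandits. For a Gaussian sketch and symmetric sets, they obtain with constant probability

$$\sup_{u\in U,\,v\in V}|\langle Su,Sv\rangle-\langle u,v\rangle|\lesssim\frac{w(U)\operatorname{rad}(V)+\operatorname{rad}(U)w(V)}{\sqrt b}+\frac{w(U)w(V)}b,\tag{1}$$

where $w$ is the Gaussian width and $\operatorname{rad}$ is the Euclidean radius.

Whoever receives $Su$ and $Sv$, however, may apply any function to them. *How much is lost by decoding bilinearly, and can a longer sketch make up for it?*

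The left side of (1) is unchanged when the sets are replaced by their symmetric convex hulls, so we ask the question for symmetric convex sets. This excludes the easy advantage of exact sparse recovery. It also gives a reason to expect no loss. By a lemma of Smolyak (Bakhvalov, 1971), a *linear* form on such a set always has an optimal linear decoder. Bilinear schemes are also optimal in order for pairs of $\ell_p$ balls (Gluskin, 1983).

In general the question turns out to be a quantitative form of the approximation problem for Banach spaces. A qualitative gap can be extracted from the counterexamples of Enflo (1973) and Davie (1973). We determine the size of the gap (see Appendix A for related work).

Our contributions are as follows.

1. **Maximal Separation.** On one pair of sets, $O(\varepsilon^{-2})$ rows give error $\varepsilon$, while bilinear estimators need rank $\Omega(d)$ even for a small constant error. On any sketch, bilinear decoding loses at most a factor $1+2\sqrt b$, and this pair attains that order (Theorem 3.1).
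2. **Optimal Error of a Gaussian Sketch.** We replace (1) by a localized quantity that bounds the optimal error from both sides (Theorem 3.3).
3. **One Set Versus Two.** For $U=V$, we determine the worst-case loss of a bilinear decoder that has $b'$ Gaussian rows, compared with an arbitrary decoder that has $b$ (Theorem 4.1).
4. **Applications.** We obtain an exponential separation for random dictionaries, a non-approximable operator with the fastest possible decay of widths, and a separation for sums of independent sketches (Sections 4 and 5).

## 2 Preliminaries

**Notation.** The letters $c,C$ and the symbols $\lesssim,\gtrsim$ refer to absolute constants. We write $|x|$ for the Euclidean norm and $\mathbb B$ for its unit ball. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. For bounded sets and a standard Gaussian vector $g$,

$$w(A)=\mathbb E\sup_{x\in A}\langle g,x\rangle,\qquad \operatorname{rad}(A)=\sup_{x\in A}|x|,\qquad \langle A,A'\rangle=\sup_{x\in A,\,y\in A'}|\langle x,y\rangle|.$$

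A *body* is a compact, convex, origin-symmetric set, possibly with empty interior. A *Gaussian sketch* with $b$ rows has independent $N(0,1/b)$ entries. *With high probability* means with probability at least $1-Ce^{-cb}$.

**Definition 2.1 (Decoding Errors).** For bodies $U,V\subset\mathbb R^d$, a matrix $S\in\mathbb R^{b\times d}$ and a matrix $R\in\mathbb R^{d\times d}$, let

$$\operatorname{Opt}(S)=\inf_D\sup_{u\in U,\,v\in V}|D(Su,Sv)-\langle u,v\rangle|,$$

$$\operatorname{Err}(R)=\sup_{u\in U,\,v\in V}|\langle Ru,v\rangle-\langle u,v\rangle|,\qquad \operatorname{Bil}(S)=\inf_{B\in\mathbb R^{b\times b}}\operatorname{Err}(S^\top BS).$$

The first infimum is over all functions. Decoders may depend on $S$, $U$ and $V$.

**Definition 2.2 (Localized Pairing).** For $m>0$, let

$$\rho_U(m)=\inf\{s>0:w(U\cap s\mathbb B)\le s\sqrt m\},\qquad U[m]=U\cap\rho_U(m)\mathbb B,$$

$$\mathcal L(m)=\max\{\langle U[m],V\rangle,\ \langle U,V[m]\rangle\}.$$

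The ratio $w(U\cap s\mathbb B)/s$ is nonincreasing in $s$, and its numerator is nondecreasing. Hence $w(U[m])=\rho_U(m)\sqrt m$.

We use two known Gaussian estimates.

**Theorem 2.1 (Deb et al., 2025; see also Mendelson, 2016).** *Let $A$ be bounded and symmetric, let $t\ge0$, and put $\bar w=w(A)+t\operatorname{rad}(A)$. With probability at least $1-2e^{-t^2}$, a Gaussian sketch satisfies*

$$\sup_{x,y\in A}|\langle Sx,Sy\rangle-\langle x,y\rangle|\lesssim\frac{\bar w\operatorname{rad}(A)}{\sqrt b}+\frac{\bar w^2}b.$$

**Theorem 2.2 (Chevet and Gordon inequalities; Gordon, 1985).** *Let $G$ be a standard Gaussian $b\times d$ matrix. Let $A\subset\mathbb R^d$ and $A'\subset\mathbb R^b$ be compact, with radii $r,r'$. Each of the following holds with probability at least $1-e^{-t^2/2}$:*

$$\max_{x\in A,\,y\in A'}\langle Gx,y\rangle\lesssim w(A)r'+rw(A')+trr',$$

$$\min_{|y|=1}\max_{x\in A}\langle Gx,y\rangle\ge w(A)-r(\sqrt b+t).$$

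The tail forms follow from Gaussian concentration. For this and other standard probabilistic inequalities, see Vershynin (2018).

## 3 Main Result

> **Theorem 3.1 (The Cost of Bilinear Decoding).** *For every sufficiently large $d$ there are bodies $U,V\subset\mathbb R^d$ with the following properties.*
>
> *(i) For every $b\le d/\log d$, a Gaussian sketch with $b$ rows satisfies $\operatorname{Opt}(S)\le C/\sqrt b$ with high probability.*
>
> *(ii) Every matrix $R$ of rank at most $d/24$ satisfies $\operatorname{Err}(R)\ge1/10$.*
>
> *Conversely, for all bodies $U,V$ and every matrix $S$ with $b$ rows,*
>
> $$\operatorname{Bil}(S)\le(1+2\sqrt b)\operatorname{Opt}(S).\tag{2}$$

**Remark 3.1.** Part (ii) covers every estimator $\langle S_1u,S_2v\rangle$ with at most $d/24$ rows, even when $S_1$ and $S_2$ differ and are designed for the two sets. Thus (2) is sharp in order, and remains sharp when the bilinear decoder is given a constant fraction of all $d$ dimensions.

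### 3.1 Proof of Main Result

The argument has three steps. The intermediate results are proved and assembled in Appendix B.

**1. Reducing to the kernel of the sketch.** Define

$$\kappa(S)=\max\{\langle U\cap\ker S,V\rangle,\ \langle U,V\cap\ker S\rangle\}.$$

**Lemma 3.2.** *For every $S$ with $b$ rows,*

$$\kappa(S)\le\operatorname{Opt}(S)\le4\kappa(S),\qquad \operatorname{Bil}(S)\le(1+2\sqrt b)\kappa(S).$$

This gives (2). For Gaussian sketches, $\kappa$ is governed by the localized pairing.

**Theorem 3.3 (Optimal Error).** *There is an absolute $c_0\in(0,1)$ such that, for all bodies $U,V$, a Gaussian sketch satisfies with high probability*

$$\tfrac12\mathcal L(64b)\le\operatorname{Opt}(S)\le4\mathcal L(c_0b).$$

*The upper bound is achieved by returning $\langle\hat u,\hat v\rangle$ for any $\hat u\in U$ and $\hat v\in V$ consistent with the sketches.*

**Remark 3.2.** Since $\rho_U(m)\le w(U)/\sqrt m$, the upper bound is at most a constant times the first term of (1). It can be far smaller, because it involves only short vectors of one set and their actual pairing with the other.

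**2. Transporting the trace across scales.** Let $H_0,H_1,\dots$ be mutually orthogonal real spaces with $\dim H_k=2^{k+1}$. Write $P_k$ for the projection onto $H_k$ and set $\Pi_k=P_k/\dim H_k$. Put $H_{-1}=\{0\}$ and $\Pi_{-1}=0$.

**Lemma 3.4 (Links).** *For each $k\ge-1$ there is a finitely supported, symmetric random pair $(u_k,v_k)$ of vectors in $H_k\oplus H_{k+1}$ with the following properties. Here $U_k,V_k$ denote the convex hulls of their supports.*

*(a) $\mathbb E\,u_kv_k^\top=\Pi_{k+1}-\Pi_k$.*

*(b) $\langle U_j,V_k\rangle\le6\cdot2^{-\max(j,k)/2}$, and this pairing is zero when $|j-k|\ge2$.*

*(c) Both vectors have norm at most $\sqrt2$. Their components in $H_{k+1}$ lie in a set of at most $2^{k+4}$ unit vectors.*

Telescoping normalized traces is the idea of Enflo and Davie. To reach the exact rate, we build the links from quadratic phases and combine them by Minkowski addition. If the links are independent, then

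$$\mathbb E\Big(\sum_{k=-1}^{K-1}u_k\Big)\Big(\sum_{k=-1}^{K-1}v_k\Big)^\top=\Pi_K.\tag{3}$$

A single random pair therefore crosses all the scales, and the error of an estimator is paid only once. Any accurate $R$ must have normalized trace close to one on $H_K$.

**3. Excluding low rank at the last scale.** The next lemma uses a random polytope in the manner of Gluskin (1981) and Szarek (1983). It produces two nearly orthogonal bodies that detect every low-rank matrix of large nuclear norm.

**Lemma 3.5.** *Let $n$ be sufficiently large and $\theta=C\sqrt{\log n/n}$. Let $\mathcal A\subset\mathbb R^n$ consist of at most $n^2$ unit vectors. There are bodies $U_*,V_*\subset\mathbb B$ such that*

$$\langle U_*,V_*\rangle,\quad\langle U_*,\mathcal A\rangle,\quad\langle\mathcal A,V_*\rangle\ \le\ \theta,$$

*and every $R$ of rank at most $n/2$ satisfies $\langle RU_*,V_*\rangle\ge\|R\|_*/(8n)$.*

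Steps 2 and 3 give part (ii). By Lemma 3.4(b), measuring the first $O(2^j)$ coordinates leaves an uncertainty of $O(2^{-j/2}+\theta)$. An embedding that preserves all pairings makes a Gaussian sketch perform equally well, which gives part (i).

## 4 Applications

### 4.1 Restricted Isometry: A Single Set

When $U=V$, extra rows do compensate for bilinear decoding.

**Theorem 4.1.** *Let $S,S'$ be Gaussian sketches with $b,b'$ rows, where $C_0b\le b'\le b^2$ and $C_0$ is a large absolute constant.*

*(a) For every body $U=V$, with high probability,*

$$\operatorname{Bil}(S')\lesssim\Big(1+\frac b{\sqrt{b'\log(b'/b)}}\Big)\operatorname{Opt}(S).$$

*(b) There is a body $U=V$, the product of a Euclidean ball and an $\ell_1$ ball, for which with high probability*

$$\operatorname{Opt}(S)\lesssim\sqrt{\frac{\log(b'/b)}b},\qquad\operatorname{Bil}(S')\gtrsim\sqrt{\frac b{b'}}.$$

Thus $\Theta(b^2/\log b)$ rows are sufficient, and in the worst case necessary, to match the optimal decoder within a constant factor. By Theorem 3.1, no function of $b$ suffices for two sets. The proofs for this section are in Appendix C.

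### 4.2 Weakly Correlated Dictionaries

The sets in Theorem 3.1 are highly anisotropic. An exponential separation already occurs for isotropic random ones.

Let $d^{-1/2}\le\eta\le1$. Draw $N=d^3$ independent pairs $(x_i,y_i)$, where $x_i$ is uniform on $\{\pm d^{-1/2}\}^d$ and $y_i$ is obtained by flipping each sign independently with probability $(1-\eta)/2$. Set $U=\operatorname{conv}\{\pm x_i\}$ and $V=\operatorname{conv}\{\pm y_i\}$.

**Proposition 4.2.** *With probability $1-O(1/d)$, these bodies have two properties. A Gaussian sketch satisfies, with high probability,*

$$\operatorname{Opt}(S)\lesssim\eta\sqrt{\frac{\log d}b}+\sqrt{\frac{\log d}d},$$

*and every $R$ with $\operatorname{Err}(R)\le\eta/4$ has rank at least $1/(9\eta^2)$.*

For $\eta=d^{-1/4}$, error $\eta/4$ takes $O(\log d)$ rows with the optimal decoder and $\Omega(\sqrt d)$ rows with any bilinear one.

### 4.3 Approximation Numbers

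Let $T:X\to Y$ be an operator between Banach spaces.

- The approximation number $a_n(T)$ is its distance from the operators of rank less than $n$.
- The Gelfand number $c_n(T)$ is the infimum of its norms on closed subspaces of codimension less than $n$.
- The Kolmogorov number $d_n(T)$ is the infimum of $\sup_{\|x\|\le1}\operatorname{dist}(Tx,F)$ over subspaces $F$ of dimension less than $n$.

The classical inequality $a_n\le(1+\sqrt n)\min(c_n,d_n)$ (Pietsch, 1987) shows that $T$ is a limit of finite-rank operators if either $c_n$ or $d_n$ is $o(n^{-1/2})$. This threshold cannot be relaxed, even when both sequences are controlled.

**Theorem 4.3.** *There is an operator $T$ between separable Banach spaces such that, for all $n$,*

$$\max\{c_n(T),d_n(T)\}\le C/\sqrt n\qquad\text{and}\qquad a_n(T)\ge1.$$

## 5 Sum of Sketched Bilinear Forms

Deb et al. (2025) also show that the deviation of a sum of $T$ independent sketched forms grows as $\sqrt T$, with a coefficient depending on the widths and radii. Joint decoding can achieve this growth long before any bilinear rule does.

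**Corollary 5.1.** *Let $U,V$ be as in Theorem 3.1. Let $S_1,\dots,S_T$ be independent Gaussian sketches with $b$ rows each, where $bT\le d/\log d$. With probability at least $1-Ce^{-cbT}$, some function of the sketches estimates $T\langle u,v\rangle$ uniformly within $C\sqrt{T/b}$. However, all matrices $B_1,\dots,B_T$ satisfy*

$$\sup_{u\in U,\,v\in V}\Big|\sum_{t=1}^T\big(\langle B_tS_tu,S_tv\rangle-\langle u,v\rangle\big)\Big|\ge\frac T{10}.$$

*Proof.* Stack the sketches, divide by $\sqrt T$, and apply Theorem 3.1(i). For the lower bound, apply part (ii) to $T^{-1}\sum_tS_t^\top B_tS_t$, whose rank is at most $bT\le d/24$. ∎

## 6 Conclusion

The optimal error of a Gaussian sketch is described by a localized pairing of the two sets. Bilinear decoding can lose a factor of order $\sqrt b$, and no more. For one set, a nearly quadratic increase in the number of rows removes this loss. For two sets, it can persist up to a constant fraction of the ambient dimension. We leave open whether Theorem 3.1(i) extends to $b>d/\log d$; the restriction comes from the logarithm in Lemma 3.5.

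## References

- N. S. Bakhvalov. On the optimality of linear methods for operator approximation in convex classes of functions. *USSR Comput. Math. Math. Phys.* 11, 1971.
- B. Carl and A. Pajor. Gelfand numbers of operators with values in a Hilbert space. *Invent. Math.* 94, 1988.
- J. Chen and D. Sanz-Alonso. Concentration inequalities for sample cross-covariances. arXiv:2605.16733, 2026.
- A. M. Davie. The approximation problem for Banach spaces. *Bull. London Math. Soc.* 5, 1973.
- R. Deb, Q. Li, M. Shrivastava and A. Banerjee. Beyond Johnson-Lindenstrauss: Uniform bounds for sketched bilinear forms. arXiv:2509.21847, 2025.
- P. Enflo. A counterexample to the approximation problem in Banach spaces. *Acta Math.* 130, 1973.
- D. J. H. Garling and Y. Gordon. Relations between some constants associated with finite dimensional Banach spaces. *Israel J. Math.* 9, 1971.
- A. Giannopoulos and V. Milman. On the diameter of proportional sections of a symmetric convex body. *Int. Math. Res. Not.*, 1997.
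- E. D. Gluskin. Finite-dimensional analogues of spaces without a basis. *Dokl. Akad. Nauk SSSR* 261, 1981.
- E. D. Gluskin. Norms of random matrices and widths of finite-dimensional sets. *Mat. Sb.* 120, 1983.
- Y. Gordon. Some inequalities for Gaussian processes and applications. *Israel J. Math.* 50, 1985.
- O. Guédon, A. E. Litvak, K. Tatarko and B.-H. Vritsiou. On random diameters of convex bodies. arXiv:2609.24131, 2026.
- V. Jain. The sharp dimension bound in the Johnson–Lindenstrauss lemma. arXiv:2608.13782, 2026.
- S. Mendelson. Upper bounds on product and multiplier empirical processes. *Stochastic Process. Appl.* 126, 2016.
- J. Mourtada. Quantitative characterization of Gaussian small ball probabilities. arXiv:2611.17071, 2026.
- A. Pajor and N. Tomczak-Jaegermann. Subspaces of small codimension of finite-dimensional Banach spaces. *Proc. Amer. Math. Soc.* 97, 1986.
- A. Pietsch. *Eigenvalues and s-Numbers.* Cambridge University Press, 1987.
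- G. Pisier. Counterexamples to a conjecture of Grothendieck. *Acta Math.* 151, 1983.
- S. J. Szarek. The finite dimensional basis problem with an appendix on nets of Grassmann manifolds. *Acta Math.* 151, 1983.
- R. Vershynin. *High-Dimensional Probability.* Cambridge University Press, 2018.

## A Related Works

**Sketching.** The bounds of Deb et al. (2025), Mendelson (2016) and Chen and Sanz-Alonso (2026) concern the plain product estimator. Jain (2026) determines the optimal Johnson–Lindenstrauss dimension for finite sets by adapting the embedding to the data. Here we optimize the decoder.

**Random Sections.** Bounding a random section through Gaussian widths goes back to Milman, Pajor and Tomczak-Jaegermann (1986), and Gordon; see also Carl and Pajor (1988). Giannopoulos and Milman (1997) give converse estimates for the diameter, and Guédon et al. (2026) and Mourtada (2026) give recent results on random sections. Theorem 3.3 adapts the standard arguments of this literature to the pairing with a second body. The comparison of $\operatorname{Opt}$ with $\kappa$ is the usual radius-of-information argument.

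**The Approximation Problem.** Every compact operator has $c_n,d_n\to0$. Enflo's theorem therefore already shows that $a_n$ is not controlled by $\max(c_n,d_n)$. The closest precursor of our construction is that of Davie (1973), whose random links carry a logarithmic loss and are combined with summable weights. Lemma 3.4 and identity (3) remove both losses. The order $\sqrt n$ also appears in the space of Pisier (1983), where every projection of rank $n$ has norm at least $c\sqrt n$. We know of no earlier source for the simultaneous rates in Theorems 3.1 and 4.3, or for the trade-off in Theorem 4.1.

## B Detailed Proof of Main Result

### B.1 Proof of Lemma 3.2

Write $\kappa=\kappa(S)$. If $h\in U\cap\ker S$, then $(h,v)$ and $(-h,v)$ have the same sketches and opposite inner products. Together with the symmetric argument, this gives $\operatorname{Opt}(S)\ge\kappa$.

If $\hat u\in U$ and $\hat v\in V$ are consistent with the sketches, then $u-\hat u\in2(U\cap\ker S)$, and likewise for $v-\hat v$. Hence

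$$|\langle u,v\rangle-\langle\hat u,\hat v\rangle|\le|\langle u-\hat u,v\rangle|+|\langle\hat u,v-\hat v\rangle|\le4\kappa.$$

For the bilinear bound, fix $v\in V$ and work in the normed space with unit ball $U$. The restriction of $\langle\cdot,v\rangle$ to $\ker S$ has norm at most $\kappa$. Extend it by Hahn–Banach. The difference between $\langle\cdot,v\rangle$ and the extension factors through $S$. Arguing in the same way for each $u$, we obtain $x(u),y(v)\in\mathbb R^b$ such that, on $U\times V$,

$$|\langle u,v\rangle-\langle Su,y(v)\rangle|\le\kappa,\qquad|\langle u,v\rangle-\langle x(u),Sv\rangle|\le\kappa.\tag{4}$$

The minimax theorem on the compact symmetric set $\operatorname{conv}\{uv^\top:u\in U,v\in V\}$ gives

$$\operatorname{Bil}(S)=\max\{\mathbb E\langle u,v\rangle:\ \mathbb E\,(Su)(Sv)^\top=0\},$$

where the maximum is over finitely supported random pairs in $U\times V$.

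Take such a pair, and let $u'$ have the law of $u$ and be independent of $(u,v)$. Put $\Sigma=\mathbb E(Su)(Su)^\top$ and $Z=\langle Su,\Sigma^+Su'\rangle$, where $\Sigma^+$ is the pseudoinverse. Then

$$\mathbb EZ^2=\operatorname{rank}\Sigma\le b,\qquad\mathbb E[Z\,Su'\mid u,v]=Su,\qquad\mathbb E[Z\,Sv\mid u']=0.$$

Applying (4) to $(u',v)$ yields

$$\mathbb E\langle Su,y(v)\rangle=\mathbb E\,Z\big(\langle Su',y(v)\rangle-\langle x(u'),Sv\rangle\big)\le2\kappa\sqrt b.$$

One more application of (4) gives $\mathbb E\langle u,v\rangle\le\kappa+2\kappa\sqrt b$. ∎

### B.2 Proof of Theorem 3.3

**Upper bound.** Let $\rho=\rho_U(c_0b)$ and $A=\bigcup_{s>\rho}(s^{-1}U\cap\mathbb B)$. The union is nested, so $w(A)\le\sqrt{c_0b}$. Apply Theorem 2.1 with $t=\sqrt{c_0b}$. For small $c_0$, with probability at least $1-2e^{-c_0b}$, every unit vector $x\in A$ satisfies $|Sx|^2\ge1/2$.

If $h\in U$ and $|h|>\rho$, then $h/|h|\in A$. Therefore

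$$U\cap\ker S\subset U[c_0b].\tag{5}$$

The same holds for $V$, and Lemma 3.2 applies.

**Lower bound.** Put $m=64b$ and $\rho=\rho_U(m)$. After exchanging the sets if necessary, we may assume $\mathcal L(m)=\langle u_0,v_0\rangle>0$ with $u_0\in U[m]$ and $v_0\in V$. Let

$$A=\{x\in U[m]:\langle x,v_0\rangle\le0\}.$$

Since $U[m]=A\cup(-A)$ and $0\in A$, we have $w(A)\ge w(U[m])/2=4\rho\sqrt b$.

By Theorem 2.2 with $t=\sqrt b$, with high probability the support function of $SA$ is at least $2\rho$ in every unit direction. As $SA$ is convex, it then contains $2\rho\mathbb B$. Also $|Su_0|\le2\rho$ with high probability.

Thus $Su_1=Su_0$ for some $u_1\in A$. The vector $h=(u_0-u_1)/2$ lies in $U\cap\ker S$ and satisfies $\langle h,v_0\rangle\ge\mathcal L(m)/2$. Lemma 3.2 finishes the proof. ∎

### B.3 Proof of Lemma 3.4

Realize $H_k$ as $\mathbb C^{2^k}$ with the real part of the Hermitian product. All transposes refer to this real structure. Let $\zeta$ be uniform on $\{\pm1,\pm i\}$, and set $u_{-1}=v_{-1}=\zeta\in H_0$. This pair has second moment $\Pi_0$, and its pairings with the adjacent link defined below are at most one.

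For $k\ge0$, put $N=2^k$ and define

$$a_{l,s}(t)=N^{-1/2}\exp\big(2\pi i(lt^2+st)/N\big),\qquad 0\le s,t<N.$$

For $e\in\{0,1\}$, let $\iota_e:H_k\to H_{k+1}$ place coordinate $t$ in position $2t+e$. These isometries have complementary orthogonal ranges.

Fix a bijection $l\mapsto(e,\sigma)$ from $\{1,3,5,7\}$ to $\{0,1\}\times\{\pm1\}$. Choose $l,s,\zeta$ independently and uniformly, and set

$$a=\zeta a_{l,s},\qquad u_k=a+\sigma\iota_ea,\qquad v_k=-a+\sigma\iota_ea.$$

Symmetry and property (c) are immediate.

Given $l$, the vector $a$ is uniform on a real orthonormal basis and its negative. Consequently

$$\mathbb E[u_kv_k^\top\mid l]=-\Pi_k+\iota_e\Pi_k\iota_e^\top+\sigma(\Pi_k\iota_e^\top-\iota_e\Pi_k).$$

Averaging over $(e,\sigma)$ gives (a).

For (b), expanding the square and summing over the difference of the two indices gives the Gauss sum bound

$$\Big|\sum_{t=0}^{N-1}\exp\big(2\pi i(qt^2+st)/N\big)\Big|^2\le N\gcd(2q,N)\qquad(q,s\in\mathbb Z).\tag{6}$$

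Within one link, the pairing of a value of $u_k$ with a value of $v_k$ is

$$\langle a,a'\rangle\big(\sigma\sigma'\mathbf 1_{e=e'}-1\big).$$

This vanishes if $l=l'$. Otherwise $q=l-l'\in\{\pm2,\pm4,\pm6\}$, and (6) bounds its absolute value by $2\sqrt{8/N}\le6/\sqrt N$.

Between links $k$ and $k+1$, the pairing is $\pm\langle\iota_ea,a'\rangle$ with $a'\in H_{k+1}$. Substituting $2t+e$ into the phase of $a'$ gives a sum of the form (6), with the odd coefficient $q=l-2l'$. The absolute value is therefore at most $\sqrt{2N}/\sqrt{N\cdot2N}=N^{-1/2}$.

Nonadjacent links have disjoint supports. ∎

### B.4 Proof of Lemma 3.5

Let $m=n^3$ and draw $z_1,\dots,z_m$ independently and uniformly from $\{\pm n^{-1/2}\}^n$. Define

$$U_*=\operatorname{conv}\{\pm z_i\},\qquad V_*=\{y\in\mathbb B:|\langle x,y\rangle|\le\theta\text{ for all }x\in\mathcal A\cup U_*\}.$$

By the Hoeffding and Hanson–Wright inequalities, the constant in $\theta$ can be chosen so that

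$$\mathbb P(|\langle x,z_i\rangle|>\theta)\le n^{-7},\qquad\mathbb P(|\langle z_i,Jz_i\rangle|>\theta)\le n^{-7}\tag{7}$$

for every fixed $x$ with $|x|\le2$ and every fixed traceless $J$ with $\|J\|\le2$. In particular, $\langle U_*,\mathcal A\rangle\le\theta$ except with probability $n^{-2}$. The other two pairing bounds hold by definition.

**A fixed matrix.** Let $R$ have rank at most $n/2$ and $\|R\|_*=n$. Write $R=O|R|$, where $O$ is a partial isometry of the same rank. Let $Q$ be the projection onto $(\operatorname{range}R)^\perp$, and put

$$J=O-\frac{\operatorname{tr}O}{\operatorname{tr}Q}\,Q.$$

Since $|\operatorname{tr}O|\le n/2\le\operatorname{tr}Q$, we have $\|J\|\le2$. Moreover $\operatorname{tr}J=0$ and $J^\top R=|R|$.

Call an index $i$ *useful* if

$$\langle z_i,|R|z_i\rangle\ge\tfrac12\quad\text{and}\quad|\langle x,Jz_i\rangle|\le\theta\ \text{ for all }x\in\mathcal A\cup\{z_i\}.$$

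The nonnegative variable $\langle z_i,|R|z_i\rangle$ has mean one and second moment at most three. By Paley–Zygmund it is at least $1/2$ with probability at least $1/12$. By (7), the indices are therefore useful independently, each with probability at least $1/16$. At least $m/32$ are useful, except with probability $e^{-m/512}$.

Call $i$ *blocked* if $|\langle z_j,Jz_i\rangle|>\theta$ for some $j\ne i$, and call such a $j$ a blocker. Suppose at least $m/32$ indices are blocked, and fix one blocker for each. In a random two-colouring, a blocked index is red and its blocker blue with probability $1/4$. Hence there is a set $I$ of size at least $m/128$ whose members all have blockers outside $I$.

For a fixed such $I$, condition on $(z_j)_{j\notin I}$. By (7) and independence, the probability of this event is at most $(mn^{-7})^{|I|}$. Summing over $I$ gives at most $2^mn^{-m/32}\le e^{-m}$ for large $n$.

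Thus, except with probability $2e^{-m/512}$, some index is useful and not blocked. For that index,

$$y=Jz_i/2\in V_*,\qquad\langle Rz_i,y\rangle=\tfrac12\langle z_i,|R|z_i\rangle\ge\tfrac14.$$

**All matrices.** The matrices under consideration lie in a Frobenius ball of radius $n$. They therefore contain a $1/8$-net of size at most $(17n)^{n^2}$. Since $m=n^3$, a union bound applies for large $n$. As $U_*,V_*\subset\mathbb B$, passing from the net to any such matrix loses at most $1/8$. Homogeneity completes the proof. ∎

### B.5 Proof of Theorem 3.1

It remains to prove (i) and (ii).

**The bodies.** Choose the largest $K$ for which $n=2^{K+1}$ satisfies $6n\le d$. Then $n>d/12$. The space $H=H_0\oplus\dots\oplus H_K$ has dimension less than $2n$.

Apply Lemma 3.5 in $H_K$, taking for $\mathcal A$ the at most $4n$ components in $H_K$ of link $K-1$. Set

$$\bar U=U_*+\sum_{k=-1}^{K-1}U_k,\qquad\bar V=V_*+\sum_{k=-1}^{K-1}V_k.$$

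Both have radius at most $r_0=2(K+2)$, and $\langle\bar U,\bar V\rangle\le C$.

Write $P_{\le j}=P_0+\dots+P_j$. For $0\le j<K$, $u\in\bar U$ and $v\in\bar V$,

$$|\langle u,v\rangle|\le r_0|P_{\le j}u|+C2^{-j/2}+3\theta.\tag{8}$$

Indeed, the summands of $v$ with $k<j$ lie in the range of $P_{\le j}$. The remaining pairings between links sum geometrically by Lemma 3.4(b). The three possibly nonzero pairings involving $U_*$ or $V_*$ are each at most $\theta$. The same estimate holds with $u$ and $v$ exchanged.

Let $\eta=1/(r_0\sqrt d)$, and let $\Lambda$ act on $H_k$ as multiplication by $\eta^{-2(K-k)}$. Define maps into $H\oplus H\oplus H\subset\mathbb R^d$ by

$$\Phi x=(x,\Lambda x,0),\qquad\Psi y=(y,0,\Lambda y).$$

They satisfy $\langle\Phi x,\Psi y\rangle=\langle x,y\rangle$. The bodies of the theorem are $U=\Phi\bar U$ and $V=\Psi\bar V$.

**Part (ii).** Let $R$ have rank at most $d/24\le n/2$. Put $\delta=\operatorname{Err}(R)$ and $R_K=P_K\Psi^\top R\Phi P_K$. Testing on the random pair in (3) gives

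$$\delta\ge|1-\operatorname{tr}R_K/n|\ge1-\|R_K\|_*/n.$$

Testing on $U_*\times V_*$ gives $\delta\ge\|R_K\|_*/(8n)-\theta$. Hence $9\delta\ge1-8\theta$, and $\delta\ge1/10$ for large $d$.

**Part (i).** If $c_0b<16$, the zero decoder suffices. Otherwise take the largest $j\ge0$ with $2^{j+4}\le c_0b$. For large $d$ we have $j<K$. Put $s=\eta^{1-2(K-j)}$.

If $u\in\bar U$ and $|\Phi u|\le s$, then

$$|P_{\le j}u|\le\eta,\qquad|\Phi P_{\le j}u|\le s,\qquad|\Phi(u-P_{\le j}u)|\le2\eta sr_0.$$

The vector $\Phi P_{\le j}u$ lies in a fixed subspace of dimension less than $2^{j+2}$. Therefore

$$w(U\cap s\mathbb B)\le s\,2^{j/2+1}+2\eta sr_0\sqrt d\le s\,2^{j/2+2}\le s\sqrt{c_0b}.$$

Thus $\rho_U(c_0b)\le s$, and the same holds for $V$. By (8),

$$\mathcal L(c_0b)\le d^{-1/2}+C2^{-j/2}+3\theta\lesssim b^{-1/2},$$

where the last step uses $b\le d/\log d$. Theorem 3.3 completes the proof. ∎

## C Proofs for the Applications

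### C.1 Proof of Theorem 4.1

We first show that a body with a small local radius lies close to a subspace.

**Lemma C.1.** *Let $m$ be an integer, $2\le\lambda\le m$ and $\rho=\rho_U(m)$. There is a subspace $F$ of dimension at most $Cm\sqrt\lambda$ such that the projection $U'$ of $U$ onto $F^\perp$ satisfies*

$$w(U')+\sqrt m\operatorname{rad}(U')\lesssim\frac{\rho m}{\sqrt{\log\lambda}}.$$

*Proof.* By (5), some subspace $E$ of codimension $k\lesssim m$ satisfies $U\cap E\subset U[m]$. In particular $w(U\cap E)\le\rho\sqrt m$.

*Local widths of projections.* Let $P$ be an orthogonal projection and $A=\{x\in U:|Px|\le s\}$. The volumetric covering bound in $\mathbb R^d/E$ gives a set $\mathcal N\subset A$ of size at most $5^k$ with

$$A\subset\mathcal N+\tfrac12A+\tfrac52(U\cap E).$$

Apply $P$ and take widths:

$$w(PA)\le s\sqrt{2k\log5}+\tfrac12w(PA)+\tfrac52\rho\sqrt m.$$

Since $PA=PU\cap s\mathbb B$, this gives

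$$w(PU\cap s\mathbb B)\lesssim\sqrt m\,(s+\rho).\tag{9}$$

*An initial subspace.* In a finite-dimensional normed space, a subspace of codimension at most $k$ is the range of a projection of norm at most $1+\sqrt k$ (Garling and Gordon, 1971). Apply this to $E\cap\operatorname{span}U$, with unit ball $U$. Every point of $U$ is then within Euclidean distance $(1+\sqrt k)\rho$ of the kernel of this projection. Projecting that kernel out orthogonally leaves a body of radius at most $C\rho\sqrt m$.

*Halving the radius.* Let $U'=PU$ have radius $r>0$, and put $q=\lceil\lambda^{1/4}\rceil$. Suppose that projecting out at most $mq$ further dimensions cannot reduce the radius to $r/2$. Then we can choose $x_1,\dots,x_{mq}\in U'$, each at distance more than $r/2$ from the span of its predecessors.

Divide these points into $m$ consecutive groups of size $q$. Let $Q_\ell$ project onto the span of the Gram–Schmidt vectors of group $\ell$. The images of that group under $Q_\ell$ are linearly independent and $r/2$-separated.

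Let $y_\ell$ maximize $\langle Q_\ell g,y\rangle$ over group $\ell$ and its negative. The vectors $y_\ell$ are independent and symmetric, because $y_\ell$ is an odd function of $Q_\ell g$. Sudakov's inequality gives

$$\mathbb E\langle g,y_\ell\rangle=\mathbb E\langle Q_\ell g,y_\ell\rangle\gtrsim r\sqrt{\log q}.$$

Their average $\bar y$ lies in $U'$ and satisfies $\mathbb E|\bar y|^2\le s^2$, where $s=r/\sqrt m$.

Put $Z=\sup_{x\in U'\cap s\mathbb B}\langle g,x\rangle$. By convexity, $\langle g,\bar y\rangle\le(1+|\bar y|/s)Z$. By the Gaussian Poincaré inequality, $(\mathbb EZ^2)^{1/2}\le\mathbb EZ+s$. Cauchy–Schwarz and (9) now yield

$$r\sqrt{\log q}\lesssim r+\rho\sqrt m.$$

For $\lambda$ above an absolute constant, this forces $r\lesssim\rho\sqrt{m/\log\lambda}$.

Starting from the initial subspace, we therefore reach this radius after $O(\log\lambda)$ halvings. For bounded $\lambda$, none is needed. The total dimension removed is at most $k+Cmq\log\lambda\lesssim m\sqrt\lambda$. The width bound follows from (9) with $s=\operatorname{rad}(U')$. ∎

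**Part (a).** Normalize $\operatorname{rad}(U)=1$. Put $m=64b$, $\lambda=b'/b$ and $\rho=\rho_U(m)$. Scaling a unit vector of $U$ shows that $\mathcal L(m)=\min(1,\rho)$. Thus $\operatorname{Opt}(S)\ge\frac12\min(1,\rho)$ with high probability.

If $\rho\ge1$, the zero decoder suffices. Assume $\rho<1$, so that $w(U)\le\sqrt m$. Take $F$ and $U'$ from Lemma C.1, and set

$$r=\operatorname{rad}(U')\le1,\qquad\xi=\frac{w(U')+r\sqrt m}{\sqrt{b'}}.$$

Then

$$r\lambda^{-1/2}\le\xi\lesssim\min\Big\{1,\ \frac{\rho b}{\sqrt{b'\log\lambda}}\Big\}.\tag{10}$$

It remains to construct a bilinear decoder with error $O(\xi)$.

Let $S_F,S_\perp$ be the independent restrictions of $S'$ to $F$ and $F^\perp$, and put $M=S_F^\top S_F$. Theorem 2.1 with $t=\sqrt m$ gives, with high probability, $\|M-I\|\le C\lambda^{-1/4}\le1/2$. Condition on such an $S_F$, and define

$$O=S_FM^{-1/2},\qquad B=I+O(M^{-1}-I)O^\top.$$

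Here $O$ is an isometry, $S_F^\top BS_F=I$, and $\|BS_F\|=\|M^{-1/2}\|\le\sqrt2$.

Write $u=u_F+u'$ and $v=v_F+v'$ according to $F\oplus F^\perp$. Then

$$\begin{aligned}
\langle BS'u,S'v\rangle-\langle u,v\rangle={}&\langle BS_Fu_F,S_\perp v'\rangle+\langle S_\perp u',BS_Fv_F\rangle\\
&+\big(\langle S_\perp u',S_\perp v'\rangle-\langle u',v'\rangle\big)\\
&+\langle(M^{-1}-I)O^\top S_\perp u',\,O^\top S_\perp v'\rangle.
\end{aligned}$$

We bound the three lines uniformly, each with high probability, using $t=\sqrt m$.

The set $\{BS_Fu_F:u\in U\}$ has radius $O(1)$ and width $O(\sqrt m)$. The first line is therefore $O(\xi)$ by Theorem 2.2. The second is $O(r\xi+\xi^2)=O(\xi)$ by Theorem 2.1.

For the third, apply Theorem 2.2 to $U'$ and the unit ball of $\operatorname{range}O$. This gives $\sup_{U'}|O^\top S_\perp u'|\lesssim\xi+r\lambda^{-1/4}$. By (10), the third line is at most a constant times

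$$\lambda^{-1/4}(\xi+r\lambda^{-1/4})^2\lesssim\xi^2+r\lambda^{-3/4}\lesssim\xi.$$

**Part (b).** Let $k=\lfloor c_0b/9\rfloor$ and $N=16b'$. Take $U=B_2^k\times B_1^N$, the product of the unit balls of $\ell_2^k$ and $\ell_1^N$. Put $\tau=\sqrt{2\log(N/k)}$.

Truncate the last $N$ Gaussian coordinates at level $\tau$. Since $\mathbb E(|g_1|-\tau)_+^2\le e^{-\tau^2/2}$, we obtain

$$w(U\cap s\mathbb B)\le s\sqrt k+\tau+s\sqrt{Ne^{-\tau^2/2}}=2s\sqrt k+\tau.$$

Hence $\rho_U(c_0b)\le\tau/\sqrt k$, and Theorem 3.3 gives the bound on $\operatorname{Opt}(S)$.

Write $S'=[S_0,S_1]$ according to the two factors. The standard Gaussian singular value bounds give, with high probability, $\|S_0\|\le3$ and $S_1S_1^\top\succeq4I$.

Suppose a decoder $B$ has error $\delta\le1/2$, and let $L=S_0^\top B$. Then $\|LS_0-I\|\le1/2$, so $\|L\|_F\ge\sqrt k/6$. Every column of $LS_1$ has norm at most $\delta$. Consequently

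$$N\delta^2\ge\|LS_1\|_F^2\ge4\|L\|_F^2\ge k/9,$$

and $\delta\ge\frac1{12}\sqrt{k/b'}$. The same bound is immediate if $\delta>1/2$. ∎

### C.2 Proof of Proposition 4.2

Let $\theta=C\sqrt{\log d/d}$. By Hoeffding's inequality, with probability $1-O(1/d)$, all inner products $\langle x_i,x_j\rangle$ and $\langle y_i,y_j\rangle$ are within $\theta$ of $\delta_{ij}$, and all $\langle x_i,y_j\rangle$ are within $\theta$ of $\eta\delta_{ij}$.

By convexity, $|\langle u,y_j\rangle-\eta\langle u,x_j\rangle|\le2\theta$ for every $u\in U$. Together with the symmetric statement, this gives

$$|\langle u,v\rangle|\le\eta\min(|u|,|v|)+2\theta\qquad(u\in U,\ v\in V).$$

Both widths are $O(\sqrt{\log d})$, so Theorem 3.3 gives the upper bound.

The empirical means of $x_ix_i^\top$, $y_iy_i^\top$ and $x_iy_i^\top$ have expectations $I/d$, $I/d$ and $\eta I/d$. Each has mean squared Frobenius deviation at most $1/N$. By Markov's inequality, all three deviations are at most $1/(2d)$ with probability at least $1-12/d$.

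On this event, let $\Delta=R-I$ and $\delta=\operatorname{Err}(R)\le\eta/4$. Averaging $\langle\Delta x_i,y_j\rangle^2$ over $i,j$ gives $\|\Delta\|_F\le2d\delta$. Averaging $\langle\Delta x_i,y_i\rangle$ over $i$ then gives $\eta|\operatorname{tr}\Delta|/d\le2\delta$. Hence

$$\operatorname{tr}R\ge d/2,\qquad\|R\|_F\le\eta d/2+\sqrt d\le3\eta d/2.$$

Finally, $\operatorname{rank}R\ge(\operatorname{tr}R)^2/\|R\|_F^2\ge1/(9\eta^2)$. ∎

### C.3 Proof of Theorem 4.3

Let $H$ be the algebraic direct sum of all the $H_k$, and set

$$U=\bigcup_K\sum_{k=-1}^KU_k,\qquad V=\bigcup_K\sum_{k=-1}^KV_k.$$

By (3), both sets span $H$. Their projections onto each $H_k$ are bounded, and Lemma 3.4(b) gives $\langle U,V\rangle\le C$.

Let $X$ be the completion of $H$ under the gauge of $U$. Let $Y$ be its completion under $\|x\|_Y=\sup_{v\in V}|\langle x,v\rangle|$. The identity extends to a bounded operator $T:X\to Y$.

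The projection $P_{\le j}$ is bounded on $X$ and has rank less than $2^{j+2}$. Finitely supported vectors are dense in its kernel. Such a vector is orthogonal to $V_k$ for $k<j$, so Lemma 3.4(b) shows that $T$ has norm at most $C2^{-j/2}$ on this kernel. This gives $c_n(T)\le C/\sqrt n$.

Next, write $u\in U$ as a finite sum $\sum_kx_k$ with $x_k\in U_k$. The part with $k<j$ lies in $H_0\oplus\dots\oplus H_j$, and the remainder has $Y$-norm at most $C2^{-j/2}$. This gives $d_n(T)\le C/\sqrt n$.

Finally, every finite-rank operator $X\to Y$ is a norm limit of operators $R$ whose range lies in some $H_0\oplus\dots\oplus H_j$. For such an $R$, take $K>j$ and the random pair $(u,v)$ in (3). Then $\mathbb E\langle u,v\rangle=\operatorname{tr}\Pi_K=1$. On the other hand, $\mathbb E\langle Ru,v\rangle=0$, because the range of $R$ is orthogonal to $H_K$. Thus $\|T-R\|\ge1$, and $a_n(T)\ge1$ for every $n$. ∎
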